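# Finding Well-Spread Faces Without a Center Point in Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for subset-separable nonnegative matrix factorization (NMF) locate a filled face of an unknown simplex by starting from a center, a data point surrounded by other points of that face. Random points on a face of dimension $k$ contain a center only if there are exponentially many of them. We ask how much it helps that a subspace is a face when no center is available.

We assume that the points on the face are *spread*: a small neighborhood of any subspace of codimension $j$ holds at most an $e^{-\theta j}$ fraction of them. We prove that, up to logarithmic factors, averaging $1/\theta$ of these points produces a center. This gives a face-finding algorithm that allows the remaining points to lie anywhere in the simplex.

Suppose that $\theta=\Omega(k^{-1/2})$, that the face carries an inverse-polynomial fraction of the data, and that the ambient dimension and conditioning are polynomial in $k$. For every fixed $c>0$, the algorithm uses $\exp(O(\sqrt k))$ samples and time $\exp(O(k^{1/2+c}))$. It tolerates sufficiently small inverse-polynomial noise and returns a list containing an accurate estimate of the face. If homogeneous continuous LWE requires nearly exponential time, then the exponent $1/2$ is optimal for this class, and it rises to $1$ when the subspace is not required to be a face.

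## Notation

We write $[n]=\{1,\dots,n\}$, $P_E$ for the orthogonal projector onto a subspace $E$, and $\sigma_k(X)$ for the $k$th largest singular value of $X$. For linear subspaces of equal dimension,
$$\operatorname{gap}(L,L')=\max\{\operatorname{dist}(v,L'):v\in L,\ \|v\|=1\}=\|P_L-P_{L'}\|.$$
Logarithms are natural. Running times treat convex quadratic programming (QP) and the singular value decomposition (SVD) as polynomial-time operations.

# Chapter 1. Introduction

In a normalized NMF $M=AW$, the rows of $M$ lie in the simplex whose vertices are the rows of $W$. Ge and Zou [13] recover this simplex by finding faces that hold many data points and intersecting them. Ananthanarayanan [2] replaced their face-finding routine by a single QP.

Finding a subspace that holds many points is the robust subspace recovery problem. Both works point out that a face has additional structure, because it lies on the boundary of the convex hull of the data. Both exploit this structure through a center point. The experiments in [2] deteriorate as the dimension of the face grows, and the explanation offered there is that centers become scarce. This suggests our question.

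> When no data point is a center, is a face still easier to find than an arbitrary subspace, and by how much?

## 1.1 Earlier work

Let $L\subset\mathbb R^m$ be a $k$-dimensional subspace containing an $\alpha$ fraction of the data. We call these points inliers and the others outliers. Since an NMF may have many filled faces, values such as $\alpha=1/k$ are of interest.

- For uniform points on a face, Ge and Zou [13] obtain a center from about $(4k)^k$ samples. Exponentially many are necessary (Section 2.2).
- Guessing $k$ inliers, as in RANSAC [12], takes $\alpha^{-k}$ trials.
- Hardt and Moitra [14] give a polynomial-time algorithm when $\alpha>k/m$ and the data are in general position. Bhaskara et al. [5] lower this threshold for randomly perturbed outliers.
- List-decodable subspace recovery [3, 15, 17] permits arbitrary outliers, under sum-of-squares conditions on the inliers. The polynomial-time algorithm of Bakshi and Kothari [3] has Frobenius error $O(1/\alpha)$, which is uninformative for $\alpha\le k^{-1/2}$. The high-accuracy algorithms [3, 15] have $\operatorname{poly}(1/\alpha)$ in the exponent.

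None of these results gives time $2^{o(k)}$ for a facet with $\alpha=1/k$ and arbitrary outliers in the simplex.

## 1.2 Our contributions

All three results concern inliers that are spread in the sense of Definition 2. This is a deterministic condition. It holds for large enough samples of Dirichlet data, and also of sparse or discrete data.

1. **Centers can be constructed** (Theorem 8). The average of about $1/\theta$ random inliers is a center with probability at least $1/2$.
2. **Faces can be found in subexponential time** (Theorem 12 and Corollary 14). With polynomially bounded parameters, $\theta=\Omega(k^{-1/2})$ and $\exp(O(\sqrt k))$ samples, a list containing an estimate of $L$ can be computed in time $\exp(O(k^{1/2+c}))$. The error is at most $k^{O(1/c)}$ times the noise, for any fixed $c\in(0,1/2)$.
3. **The gain is a square root in the exponent** (Theorem 16). Under Hypothesis 1, the same class cannot be solved in time $\exp(k^{1/2-c})$ at any inverse-polynomial noise level. Without the face condition, it cannot be solved in time $\exp(k^{1-c})$.

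Several ideas come from elsewhere. Square-root exponents appear in the learning algorithms of Alman, Patel and Servedio [1] and of Patel and Vempala [16]. The latter is closest to ours: it also balances a few guessed examples against many constraints. It uses labels and a volume argument to produce a classifier. Our entropy estimate is of the kind used by Csiszár [10], and our chain of subspaces resembles facial reduction [6]. Polynomial lifts of Gaussian pancakes were used for lower bounds in learning by Diakonikolas and Kane [11] and Tiegel [18].

**Structure of the paper.** Chapter 2 collects background. Chapter 3 gives the QP and the assumptions. Chapter 4 constructs a center and recovers the subspace. Chapter 5 contains the lower bounds and conclusions.

# Chapter 2. Preliminaries and Background

## 2.1 Standard tools

**Entropy.** If $X_1,\dots,X_b$ are independent and $Y$ takes at most $K$ values, the mutual informations satisfy
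$$\sum_{i=1}^b I(X_i;Y)\le I(X_1,\dots,X_b;Y)\le\log K.\tag{2.1}$$
The binary entropy of $q$ is at most $2\sqrt q$. Hence, by data processing, the relative entropy satisfies, for every event $B$,
$$D(\nu\|\mu)\ge\nu(B)\log\frac1{\mu(B)}-2\sqrt{1-\nu(B)}.\tag{2.2}$$

**John's theorem.** For a seminorm $N$ on a Euclidean space of dimension at most $k$, there is a positive semidefinite operator $T$ with
$$\|Tq\|\le N(q)\le\sqrt k\,\|Tq\|\quad\text{for all }q.\tag{2.3}$$

**Carbery–Wright inequality [9].** Let $g$ be a standard Gaussian vector and $f$ a nonzero polynomial of degree at most $D\le4$. For an absolute constant $C_0$ and all $\lambda>0$,
$$\Pr\big[|f(g)|\le\lambda(\mathbb E f(g)^2)^{1/2}\big]\le C_0\lambda^{1/D}.\tag{2.4}$$

**Gaussian isoperimetry.** If a set has standard Gaussian measure at least $1/2$, the points at distance at least $\lambda$ from it have measure at most $\frac12e^{-\lambda^2/2}$.

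## 2.2 Center points are rare

The following is an instance of a known phenomenon for random polytopes; see [7]. Take $N$ independent points with the Dirichlet$(a,\dots,a)$ law on $k$ coordinates, for fixed $a>0$. If one of them, $x$, is a convex combination of the others, then some other point $y$ has $\sum_l y_l/x_l\le k$.

Write $x=G/\sum_lG_l$ and $y=H/\sum_lH_l$ with independent Gamma$(a)$ coordinates. The inequality becomes
$$\frac1k\sum_l\frac{H_l}{G_l}\le\frac{\sum_lH_l}{\sum_lG_l}.$$
Jensen's inequality gives $\mathbb E[H_1/G_1]>1$, so Chernoff bounds show that this event has probability $e^{-\Omega(k)}$. A center therefore exists with probability at most $N^2e^{-\Omega(k)}$. Outliers do not help, since a point of a face can only be a convex combination of points of that face.

## 2.3 Gaussian pancakes

Let $u\in\mathbb R^d$ be a unit vector, $\beta\in(0,1)$ and $\Gamma^2=4d+\beta^2$. The *pancake distribution* is the law of
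$$y=g+(\xi+e)u,\qquad \xi=\frac{\sqrt{8\pi d}}{\Gamma^2}Z.\tag{2.5}$$
Here $g,Z,e$ are independent, $g$ is standard Gaussian on $u^\perp$, $e\sim N(0,\beta^2/\Gamma^2)$, and $\Pr[Z=l]\propto e^{-\pi l^2/\Gamma^2}$ for $l\in\mathbb Z$.

Up to scaling, this is the homogeneous continuous learning with errors (LWE) distribution of Bruna, Regev, Song and Tang [8], with frequency $2\sqrt d$. For inverse-polynomial $\beta$, they give a quantum reduction from worst-case lattice problems with polynomial approximation factors to distinguishing it from a Gaussian. Only Chapter 5 uses the following assumption.

**Hypothesis 1.** Let $B,c>0$ be constants, let $\beta=d^{-B}$, and let $u$ be uniformly random. No randomized algorithm with sample access and running time $\exp(d^{1-c})$ distinguishes (2.5) from $N(0,I_d)$ with constant advantage for all large $d$.

# Chapter 3. QP formulation

The input consists of noisy points $\hat x_1,\dots,\hat x_n\in\mathbb R^m$ and a noise bound $\epsilon>0$. Given a proposed center $\hat z$, an index $i$ and a parameter $\eta\in(0,1]$, consider
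$$\begin{aligned}\min\quad&\|p\|^2\\ \text{subject to}\quad&p^T\hat x_l\ge-1\qquad\forall\,l\in[n],\\&p^T\hat z\le1,\\&p^T\hat x_i\ge4/\eta.\end{aligned}\tag{3.1}$$
We *discard* $i$ if (3.1) is feasible with optimal value at most $1/\epsilon^2$, and otherwise we *keep* it. Thus a point is discarded when an approximate supporting hyperplane through $\hat z$ passes far from it.

## 3.1 Assumptions on the data

Fix a linear subspace $L\subset\mathbb R^m$ of dimension $k$, with $1\le k<m$, and parameters $\alpha,\gamma,\theta,\kappa\in(0,1]$.

**Definition 2 (Spread).** A probability measure $\mu$ on $L$ is *$(\gamma,\theta)$-spread* if every linear subspace $E\subset L$ satisfies
$$\mu\{x:\|P_Ex\|\le\gamma\}\le e^{-\theta\dim E}.$$

We make three assumptions. The algorithm knows $k$ and the parameters.

- **(A1) Noise.** There are points $x_i$ with $\|x_i\|\le1$ and $\|\hat x_i-x_i\|\le\epsilon$.
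- **(A2) Face.** Some $h\in L^\perp$ with $\|h\|\le1$ satisfies $h^Tx_i\ge\kappa\operatorname{dist}(x_i,L)$ for all $i$.
- **(A3) Inliers.** There is $\mathcal I\subset[n]$ with $|\mathcal I|\ge\alpha n$ such that the points $x_i$, $i\in\mathcal I$, lie in $L$ and their empirical measure $\mu$ is $(\gamma,\theta)$-spread.

Subject to these conditions, the outliers and the noise may be chosen adversarially.

**Definition 3 (Center).** A point $z\in L$ is an *$\eta$-center* of $\mu$ if, for all $p\in L$ and $\lambda\ge0$,
$$p^Tx\ge-\lambda\ \text{ on }\operatorname{supp}\mu\quad\text{and}\quad p^Tz\le\lambda\qquad\Longrightarrow\qquad\|p\|\le\lambda/\eta.$$

The case $\lambda=0$ says that $z$ is interior, within $L$, to the cone generated by the inliers. A center in this sense need not be a data point.

## 3.2 Lemmas

We first show that (A2) describes faces of well-conditioned simplices. Part 1 is a version of [2, Lemma 15].

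**Lemma 4.**

1. Let $W\in\mathbb R^{r\times m}$ have rows of norm at most $1$, and let $\sigma=\sigma_r(W)>0$. Let $L$ be the span of the rows indexed by $S\subset[r]$. Then all points of the $W$-simplex satisfy (A2) with $\kappa=\sigma/\sqrt r$.
2. Conversely, points of the unit ball satisfying (A2) lie in an $m$-simplex that has $L$ as the affine hull of a face. Its edge matrix at one vertex has condition number at most $4m/\kappa$.

*Proof.* For part 1, let $h$ be the minimum-norm solution of $Wh=\kappa\mathbf 1_{[r]\setminus S}$. Then $h\in L^\perp$ and $\|h\|\le1$. If $x=W^Ta$ with $a\ge0$, then $h^Tx=\kappa\sum_{l\notin S}a_l\ge\kappa\operatorname{dist}(x,L)$.

For part 2 we may assume $\|h\|=1$. Choose an orthonormal basis with $v_1,\dots,v_k\in L$ and $v_m=h$. Define an invertible affine map $f$ by
$$4m\,f_l(x)=\begin{cases}1+v_l^Tx&l\le k,\\ h^Tx+\kappa v_l^Tx&k<l<m,\\ h^Tx&l=m.\end{cases}$$
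The points lie in the simplex $\{f\ge0,\ \sum_lf_l\le1\}$, and the equations $f_{k+1}=\dots=f_m=0$ define $L$. The linear part of $4mf$ has norm at most $1+\sqrt m$, and its inverse has norm at most $(1+\sqrt m)/\kappa$. The edge matrix at $f^{-1}(0)$ is a multiple of this inverse. ∎

The next two lemmas supply spread data. Both use
$$e^{-2\theta j}+\tfrac12\theta e^{-\theta k}\le e^{-\theta j}\qquad(1\le j\le k),\tag{3.2}$$
which follows from $1-e^{-\theta}\ge\theta/2$.

**Lemma 5.** In the setting of Lemma 4(1), let $W_S$ consist of the $k$ rows indexed by $S$. Let $G_1,\dots,G_k\ge0$ be independent, each giving probability at most $e^{-2\theta}$ to every closed interval of length $2\rho$. Suppose $\Pr[\sum_lG_l>R]\le\frac12\theta e^{-\theta k}$. Then $x=W_S^TG/\sum_lG_l$, taken as $0$ if $G=0$, is $(\gamma,\theta)$-spread for $\gamma\le\rho\sigma/(R\sqrt k)$.

*Proof.* Let $E\subset L$ have dimension $j\ge1$, and let $F$ be the row space of $P_EW_S^T$. This matrix has $j$ nonzero singular values, all at least $\sigma$. So $\|P_Ex\|\le\gamma$ and $\sum_lG_l\le R$ together imply $\|P_FG\|\le\rho/\sqrt k$.

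In a basis matrix of $F$, choose $j$ coordinates whose minor has the largest absolute value. Change basis so that this submatrix is the identity. By Cramer's rule, all entries of the new basis vectors are at most $1$ in absolute value. Each of them therefore has inner product at most $\rho$ with $G$ in absolute value.

Given the other coordinates of $G$, this confines each of the $j$ chosen coordinates to an interval of length $2\rho$. That has probability at most $e^{-2\theta j}$, and (3.2) finishes the proof. ∎

Gamma weights with a fixed shape parameter give Dirichlet data, with $\theta=1$ and $\gamma=\Omega(\sigma k^{-3/2})$. Bernoulli weights of mean $2\theta\le1/2$ also qualify. For $\theta=k^{-1/2}$, a typical point then uses only about $2\sqrt k$ of the $k$ vertices.

**Lemma 6.** Let $\theta\le1/2$ and let $\mu$ be $(\gamma,2\theta)$-spread. For an absolute constant $C_1$, the empirical measure of $N\ge C_1k^2\theta^{-2}e^{2\theta k}$ independent draws is $(\gamma,\theta)$-spread with probability at least $0.99$.

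*Proof.* The sets $\{x:x^TP_Ex\le\gamma^2\}$ are halfspaces in the variable $xx^T$, so their VC dimension is $O(k^2)$. By uniform convergence, with probability $0.99$ all their empirical masses are within $O(k/\sqrt N)$ of the true masses. Apply (3.2). ∎

# Chapter 4. Subspace recovery

Fix an integer $s\ge1$, which trades running time against noise tolerance. We use the following constants.

| Constant | $\tau$ | $\omega$ | $\eta$ | $b$ | $t$ | $\delta$ |
|---|---|---|---|---|---|---|
| Value | $\dfrac{\gamma\theta^2}{64k^{3/2}}$ | $\left(\dfrac\tau5\right)^s$ | $\dfrac\omega s$ | $\left\lceil\dfrac{2(2k)^{1/s}}{\theta}\log\dfrac5\omega\right\rceil$ | $sb$ | $\dfrac{18\epsilon}{\kappa\eta\gamma\sqrt{\alpha\theta}}$ |

In particular,
$$t=O\Big(\frac{s^2k^{1/s}}{\theta}\log\frac{2k}{\gamma\theta}\Big).\tag{4.1}$$

## 4.1 Noiseless data

In this section $\mu$ is a finitely supported $(\gamma,\theta)$-spread measure on the unit ball of $L$.

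The idea is that a rounded average of $b$ samples reveals little about any one of them. The conditional law of one sample is therefore still spread in most directions, while its mean is close to the average. A functional that is nonnegative on the inliers and small at the average must nearly vanish in those directions. A second block of samples then has to be rounded only in the remaining directions, so it reveals even less.

**Lemma 7.** Let $E\subset L$ be a subspace, and let $z$ be the average of $b$ independent draws from $\mu$. There is a subspace $E'\subset E$, determined by $E$ and $z$, with the following properties.

1. $\mathbb E[\dim E']\le(2k)^{-1/s}\dim E$.
2. For all $p\in L$ and $\lambda\ge0$ such that $p^Tx\ge-\lambda$ on $\operatorname{supp}\mu$,
$$\operatorname{dist}(p,E')\le\frac{p^Tz+2\lambda+\omega\|p\|+4\operatorname{dist}(p,E)}{\tau}.$$

*Proof.* Let $j=\dim E$ and call the draws $X_1,\dots,X_b$. Using an $\omega/2$-net, partition the unit ball of $E$ into at most $(5/\omega)^j$ cells of diameter at most $\omega$. Let $Y$ be the cell containing $P_Ez$.

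By symmetry, all the $X_i$ have the same conditional law $\nu$ given $Y$. Its mean is therefore $v=\mathbb E[z\mid Y]$, and
$$\|P_E(v-z)\|\le\omega,\qquad\|v-z\|\le2.\tag{4.2}$$
Since $I(X_i;Y)=\mathbb E\,D(\nu\|\mu)$, inequality (2.1) gives
$$\mathbb E\,D(\nu\|\mu)\le\frac jb\log\frac5\omega.\tag{4.3}$$

Apply (2.3) to the seminorm $N(q)=\int|q^Tx|\,d\nu(x)$ on $E$. Let $e_1,\dots,e_{j'}$ be the vectors in an orthonormal eigenbasis of $T$ whose eigenvalues are less than $\tau$. Let $E'$ be their span.

*Part 1.* We have
$$\int\|P_{E'}x\|\,d\nu\le\sum_{l=1}^{j'}N(e_l)\le k^{3/2}\tau=\frac{\gamma\theta^2}{64}.$$
By Markov's inequality, $B=\{x:\|P_{E'}x\|\le\gamma\}$ has $\nu(B)\ge1-\theta^2/64$. Spread gives $\mu(B)\le e^{-\theta j'}$. If $j'\ge1$, then (2.2) yields
$$D(\nu\|\mu)\ge\frac{63}{64}\theta j'-\frac\theta4\ge\frac{\theta j'}2.$$
The bound $D(\nu\|\mu)\ge\theta j'/2$ also holds when $j'=0$. Part 1 follows from (4.3) and the choice of $b$.

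*Part 2.* Put $q=P_Ep$ and $\Delta=\|p-q\|$. By (4.2),
$$p^Tv\le p^Tz+\omega\|p\|+2\Delta.$$
On $\operatorname{supp}\mu$ we have $|p^Tx|\le p^Tx+2\lambda$. Therefore
$$N(q)\le\int|p^Tx|\,d\nu+\Delta\le p^Tz+2\lambda+\omega\|p\|+3\Delta.$$
The definition of $E'$ gives $\tau\operatorname{dist}(q,E')\le\|Tq\|\le N(q)$. Since $\tau\le1$, we conclude that $\operatorname{dist}(p,E')\le(\Delta+N(q))/\tau$. ∎

**Theorem 8.** With probability at least $1/2$, the average $z$ of $t$ independent draws from $\mu$ is an $\eta$-center of $\mu$.

*Proof.* Split the draws into $s$ blocks of size $b$, with averages $z_1,\dots,z_s$. Put $E_0=L$, and obtain $E_l$ from $E_{l-1}$ and $z_l$ by Lemma 7. The blocks are independent, so
$$\mathbb E[\dim E_s]\le k\cdot(2k)^{-1}=\tfrac12.$$
Hence $E_s=\{0\}$ with probability at least $1/2$. Assume that this happens.

Let $p$ and $\lambda$ satisfy the hypotheses of Definition 3. Each $p^Tz_l$ is at least $-\lambda$, and their sum is at most $s\lambda$. Thus $p^Tz_l\le(2s-1)\lambda$. Set
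$$U=(2s+1)\lambda+\omega\|p\|,\qquad\Delta_l=\operatorname{dist}(p,E_l).$$
Then $\Delta_0=0$, and Lemma 7 gives $\Delta_l\le(U+4\Delta_{l-1})/\tau$. By induction, $\Delta_l\le\frac U5(5/\tau)^l$ for $l\ge1$. Consequently
$$\|p\|=\Delta_s\le\frac U{5\omega}=\frac{(2s+1)\lambda}{5\omega}+\frac{\|p\|}5.$$
Rearranging gives $\|p\|\le(2s+1)\lambda/(4\omega)\le\lambda/\eta$. ∎

## 4.2 Noisy case

Assume (A1)–(A3). Call a tuple of $t$ indices *good* if all of them belong to $\mathcal I$ and the average $z$ of their noiseless points is an $\eta$-center. The average $\hat z$ of their noisy points satisfies $\|\hat z-z\|\le\epsilon$.

**Theorem 9.** For a good tuple, the test (3.1) keeps every inlier. Every kept index $i$ satisfies $\operatorname{dist}(\hat x_i,L)\le6\epsilon/(\kappa\eta)$.

*Proof.* Suppose that an inlier $i$ is discarded, so that (3.1) has a feasible $p$ with $\epsilon\|p\|\le1$. Put $q=P_Lp$. Then $q^Tx_l\ge-2$ for all $l\in\mathcal I$, and $q^Tz\le2$. Definition 3 gives $\|q\|\le2/\eta$. Hence
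$$p^T\hat x_i\le q^Tx_i+1\le3/\eta,$$
contradicting the last constraint of (3.1).

Now let $i$ be kept. By (A2), the vector $p=h/\epsilon$ satisfies all constraints except possibly the last, and $\|p\|\le1/\epsilon$. It must therefore violate the last one, which means $h^T\hat x_i<4\epsilon/\eta$. It follows that $\kappa\operatorname{dist}(x_i,L)\le h^Tx_i\le5\epsilon/\eta$. Adding the noise proves the claim. ∎

## 4.3 Post processing

Let $X$ have columns $\hat x_i/\sqrt n$ for the kept indices $i$. Let $\hat L$ be the span of its top $k$ left singular vectors, completed arbitrarily if the rank is too small.

**Lemma 10.** For a good tuple, $\operatorname{gap}(\hat L,L)\le\delta$.

*Proof.* We may assume $\delta<1$, which implies $\epsilon\le\gamma/2$. Let $p\in L$ be a unit vector. At least a fraction $1-e^{-\theta}\ge\theta/2$ of the inliers have $|p^Tx_i|>\gamma$, and all of them are kept. Thus $\|X^Tp\|^2\ge\alpha\theta\gamma^2/8$, and so $\sigma_k(X)\ge\gamma\sqrt{\alpha\theta}/3$.

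Theorem 9 gives $\|P_{L^\perp}X\|\le6\epsilon/(\kappa\eta)$. Every unit vector in $\hat L$ equals $Xw$ for some $w$ with $\|w\|\le1/\sigma_k(X)$. Its distance to $L$ is therefore at most $\delta$. ∎

Different tuples give different candidates. Under one more condition, a greedy selection of the kind common in list decoding leaves only a few.

**Lemma 11.** Suppose also that, for every unit $p\in L$, at most $\alpha|\mathcal I|/4$ inliers have $|p^Tx_i|\le\gamma$. Consider a list of $k$-dimensional subspaces, one of which is within gap $\delta$ of $L$. In time polynomial in the sizes of the data and the list, we can select at most $2/\alpha$ of them, one of which is within gap $3\delta/\gamma$ of $L$.

*Proof.* Say that a candidate covers $i$ if it is within distance $2\delta$ of $\hat x_i$. While some candidate covers at least $\alpha n/2$ uncovered indices, select it. There are at most $2/\alpha$ selections.

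The accurate candidate covers all of $\mathcal I$, so fewer than $|\mathcal I|/2$ inliers remain uncovered at the end. Some selected $L'$ therefore covers a set $J$ of more than $\alpha|\mathcal I|/4$ inliers.

For each unit $p\in L$, some $i\in J$ has $|p^Tx_i|>\gamma$. Hence $\operatorname{conv}\{\pm x_i:i\in J\}$ contains the ball of radius $\gamma$ in $L$. This convex hull lies within distance $3\delta$ of $L'$. ∎

## 4.4 Summary

**Algorithm 1** (Finding a spread face without a center point). Repeat the following steps $\lceil6\alpha^{-t}\rceil$ times.

1. Draw $t$ indices uniformly from $[n]$ with replacement, and let $\hat z$ be the average of their points.
2. Apply the test (3.1) to every $i\in[n]$.
3. Compute $\hat L$ from the kept points and add it to the output list.

**Theorem 12.** Under (A1)–(A3), Algorithm 1 runs in time $\alpha^{-t}\operatorname{poly}(n,m,t)$, with $t$ as in (4.1). With probability at least $0.95$, its list contains a subspace within gap $\delta$ of $L$.

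*Proof.* A round draws only inliers with probability at least $\alpha^t$. Given this, the noiseless points drawn are independent with law $\mu$, so the tuple is good with probability at least $1/2$ by Theorem 8. All rounds fail with probability at most $e^{-3}<0.05$. Apply Lemma 10. ∎

Lemma 6 asks for $e^{O(\theta k)}$ samples, up to polynomial factors, while the number of rounds is roughly $\alpha^{-1/\theta}$. These costs balance near $\theta=k^{-1/2}$.

**Definition 13.** For a constant $C\ge1$, an instance of $\mathrm{Face}(C)$ is a distribution $\alpha\mu+(1-\alpha)\mu'$ on the unit ball of $\mathbb R^m$. The measure $\mu$ is $(\gamma,\theta)$-spread on $L$, the inequality in (A2) holds almost surely, and
$$m\le k^C,\qquad\alpha,\gamma,\kappa\ge k^{-C},\qquad\theta\ge\frac1{C\sqrt k}.$$
An algorithm receives independent samples, each perturbed arbitrarily by at most $\epsilon$. It *achieves accuracy $\zeta$* if it outputs a list of $k$-dimensional subspaces, one of which is within gap $\zeta$ of $L$.

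**Corollary 14.** For $k\ge2$ and every integer $s\ge1$, accuracy $k^{O(s)}\epsilon$ can be achieved on $\mathrm{Face}(C)$ with probability at least $0.9$, using $\exp(O(\sqrt k))$ samples and time
$$\exp\big(O(s^2k^{1/2+1/s}\log^2k)\big).$$
The implied constants depend only on $C$.

*Proof.* Decreasing $\alpha,\gamma,\kappa$ or $\theta$ preserves the assumptions, so set each to its lower bound. Take $n=\exp(O(\sqrt k))$ large enough that $\alpha n/2$ exceeds the bound of Lemma 6 for $\theta/2$. By a Chernoff bound and that lemma, (A3) holds for $\alpha/2$, $\gamma$ and $\theta/2$ with probability at least $0.98$. Apply Theorem 12. ∎

A fixed $s>1/c$ gives time $\exp(O(k^{1/2+c}))$ with polynomial amplification of the noise. Taking $s=\lceil\log k\rceil$ gives time $\exp(O(\sqrt k\log^4k))$ and accuracy $k^{O(\log k)}\epsilon$.

# Chapter 5. Lower bounds and Conclusions

## 5.1 Lower bounds

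The map $y\mapsto yy^T$ sends a hyperplane $u^\perp$ into a face, because $(u^Ty)^2\ge0$. It also squares the dimension. We first check that the image of Gaussian inliers is spread at the rate required by Definition 13. Symmetric matrices carry the Frobenius inner product.

**Lemma 15.** Let $d\ge2$, let $u\in\mathbb R^d$ be a unit vector, and let $L=\{X=X^T:Xu=0\}$. Let $g$ be standard Gaussian on $u^\perp$, conditioned on $\|g\|\le3\sqrt d$. For an absolute constant $c_1\in(0,1)$, the law of $gg^T/(16d)$ is $\big(\frac{c_1}{16d},\frac{c_1^2}{72d}\big)$-spread on $L$.

*Proof.* Let $E\subset L$ have orthonormal basis $A_1,\dots,A_j$, with $j\ge1$. Put $F(g)=\|P_E(gg^T)\|$. Before conditioning,
$$\mathbb EF^2=\sum_l\mathbb E(g^TA_lg)^2=\sum_l\big(2+(\operatorname{tr}A_l)^2\big)\ge2j.$$
Applying (2.4) to $F^2$, we can choose $c_1$ so that $\Pr[F\le2c_1\sqrt j]\le1/4$.

The ball $K=\{\|g\|\le3\sqrt d\}$ has measure at least $1-e^{-2d}\ge3/4$. So $K\cap\{F>2c_1\sqrt j\}$ has measure at least $1/2$. On $K$, the function $F$ is $6\sqrt d$-Lipschitz. Every point of $K\cap\{F\le c_1\}$ is therefore at distance at least $c_1\sqrt j/(6\sqrt d)$ from that set. Isoperimetry gives
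$$\Pr[g\in K,\ F(g)\le c_1]\le\tfrac12e^{-c_1^2j/(72d)}.$$
Divide by $\Pr[g\in K]\ge1/2$. ∎

**Theorem 16.** Assume Hypothesis 1. There is an absolute constant $C$ such that the following hold for all constants $B>0$ and $c\in(0,1/2)$, with $\epsilon=k^{-B}$.

1. No algorithm with running time $\exp(k^{1/2-c})$ achieves accuracy $k^{-2}$ on $\mathrm{Face}(C)$ with probability $2/3$ for all large $k$.
2. If (A2) is removed from Definition 13, the same is true for running time $\exp(k^{1-c})$.

*Proof.* We turn such an algorithm into a distinguisher for (2.5) with $\beta=d^{-2B-4}$. In both parts $k\le d^2$, so $\beta\le\min(\epsilon,k^{-2})$.

*Truncation.* Since $4d\le\Gamma^2\le5d$ and $\sum_le^{-\pi l^2/\Gamma^2}\le1+\Gamma$, we have
$$\Pr[\xi=0]\ge\frac1{4\sqrt d},\qquad\xi\ne0\ \Rightarrow\ |\xi|\ge\frac1{\sqrt d}.\tag{5.1}$$
The discrete Gaussian satisfies $\Pr[|Z|\ge a]\le2e^{-\pi a^2/\Gamma^2}$ [4]. Together with Gaussian tail bounds, this shows that
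$$\|g\|\le3\sqrt d,\qquad|\xi|\le2\sqrt d,\qquad|e|\le\beta\tag{5.2}$$
all hold except with probability $5e^{-2d}$.

The algorithm reads at most $e^d$ samples. Conditioning each on (5.2) therefore changes its success probability by $o(1)$. This conditioning preserves (5.1) and the independence of $g,\xi,e$. Put $y_0=g+\xi u$, so that $\|y_0\|^2\le13d$.

*Instance for part 1.* Use the subspace $L$ of Lemma 15, which has $k=d(d-1)/2$ in ambient dimension $m=d(d+1)/2$. Set
$$\hat x=\frac{yy^T}{16d},\qquad x=\frac{y_0y_0^T}{16d},\qquad h=uu^T.$$
Then $\|x\|\le1$ and $\|\hat x-x\|\le\beta$. The component of $y_0y_0^T$ orthogonal to $L$ is $\xi(gu^T+ug^T)+\xi^2uu^T$. By (5.1) and (5.2),
$$\operatorname{dist}(x,L)=\frac{|\xi|\sqrt{2\|g\|^2+\xi^2}}{16d}\le\frac{5\sqrt d\,|\xi|}{16d}\le5d\cdot\frac{\xi^2}{16d}=5d\,\langle h,x\rangle.$$
So (A2) holds with $\kappa=1/(5d)$. The samples with $\xi=0$ have weight at least $1/(4\sqrt d)$ and the law in Lemma 15. Since $d\le2\sqrt k$, this is an instance of $\mathrm{Face}(C)$ for an absolute constant $C$.

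*Instance for part 2.* Take $L=u^\perp$, $k=d-1$, $\hat x=y/(4\sqrt d)$ and $x=y_0/(4\sqrt d)$. If $E\subset L$ has dimension $j\ge1$, then after conditioning
$$\Pr[\|P_Eg\|\le1/6]\le2\cdot6^{-j}\le e^{-j}.$$
The inliers are thus $(1/(24\sqrt d),1)$-spread. All requirements other than (A2) hold.

*The distinguisher.* In either case $\hat x$ can be computed without knowing $u$. Run the algorithm on these points, stopping it at its time bound. Then draw $d^3$ fresh points $\hat x$. Answer "pancakes" if some listed subspace has at least a $1/(10\sqrt d)$ fraction of them within distance $2k^{-2}$.

For pancake input, the list contains a subspace within gap $k^{-2}$ of $L$ with probability $2/3-o(1)$. A fresh point is within $2k^{-2}$ of that subspace with probability at least $1/(5\sqrt d)$ for large $d$. By Hoeffding's inequality, the answer is correct with probability $2/3-o(1)$.

For Gaussian input, fix a listed subspace and a unit vector orthogonal to it. In part 1 this vector is a symmetric matrix $A$, and a nearby point has $|y^TAy|\le32dk^{-2}=O(d^{-3})$. In part 2 it is a vector $a$, and a nearby point has $|a^Ty|\le8\sqrt d\,k^{-2}$. By (2.4), either event has probability $O(d^{-3/2})$. The subspace therefore passes the test with probability $e^{-\Omega(d^2)}$. There are at most $e^d$ listed subspaces, so the answer is correct with probability $1-o(1)$.

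The total time is at most $\exp(d^{1-c/2})$ for large $d$, contradicting Hypothesis 1. ∎

**Remark.** By Lemma 4(2), the hard instances in part 1 come from faces of simplices with polynomial condition number. They also show, unconditionally, that the factor $1/\theta$ in Theorem 8 is necessary. An average of fewer than $d-1=\Theta(1/\theta)$ matrices $gg^T$ annihilates some nonzero $v\in u^\perp$. Then $p=vv^T$ violates Definition 3 with $\lambda=0$.

## 5.2 Conclusions

For spread data, the center required in [2, 13] can be replaced by an average of a few points of the face. On the class $\mathrm{Face}(C)$ with small inverse-polynomial noise, this gives time $\exp(O(k^{1/2+c}))$ for each fixed $c>0$. Under Hypothesis 1 the exponent $1/2$ cannot be lowered, and the same problem without the face condition needs time $\exp(k^{1-o(1)})$.

Like [2], we have treated only the face-finding step. Removing false candidates and intersecting faces needs further assumptions, such as the general position conditions of [13]. The lower bound concerns the whole class $\mathrm{Face}(C)$ and does not rule out faster algorithms for special laws such as the Dirichlet distribution. We also do not know whether time roughly $\exp(1/\theta)$ is necessary when $1/k\ll\theta\ll k^{-1/2}$.
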